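# Synthesizing Distributionally Robust Experts in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model for a data-scarce target domain can borrow strength from a source domain by hedging against all distributions whose moments are close to those of both. Taskesen et al. (2021) obtain these "Surround, then Intersect" experts from semidefinite programs with $\Theta(p^2)$ variables, where $p$ is the dimension of the data. We show that the experts can be computed to high accuracy in $\widetilde O(p^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. Up to logarithms, this is the cost of inverting one covariance matrix, and it halves the exponent given by the fastest semidefinite solvers. For the Wasserstein-type divergence we construct a convex program whose barrier parameter does not depend on the dimension. For the Kullback-Leibler-type divergence we show that any number of balls can be replaced by one ball around a barycenter. In either case, a smaller exponent would allow triangles in a graph to be counted faster than by matrix multiplication.

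## 1. Introduction

When labelled samples from a target domain are scarce, a related source domain can help to narrow down the target distribution. The "Surround, then Intersect" (SI) strategy of Taskesen et al. (2021) makes this idea precise. It places a ball around the empirical moments of each domain and minimizes the worst-case square loss over the intersection. The radii express how much the source is trusted. Since the right radii are unknown, one trains an expert for each of many choices and aggregates the experts online.

The main theorems of that paper reduce the training of one expert to a semidefinite program over $p\times p$ second moment matrices. This is much more expensive than least squares. With classical linear algebra, one Newton step for such a program costs of order $p^6$ operations, while the normal equations cost of order $p^3$. We show that the gap can be closed up to logarithmic factors.

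**Contributions.** We determine the exponent of the cost of an SI expert, conditionally on the hardness of triangle counting.

- Our main result, Theorem 3.5, computes the SI-Wasserstein expert to relative accuracy $\delta$ in $\widetilde O(p^\omega)$ operations. The accuracy, the scale of the data and the Slater margin enter only through logarithms, and both covariance matrices may be singular. The best bound we know for the existing semidefinite program is $\widetilde O(p^{2\omega}+p^{4.5})$.
- For the Kullback-Leibler (KL) type divergence, every SI expert is also an expert of the "Interpolate, then Robustify" (IR) strategy of the same paper. This gives a cost of $\widetilde O(p^\omega)$ for two domains, and a polynomial overhead in $K$ for $K$ domains (Theorem 3.2).
- For either divergence, an algorithm with cost $\widetilde O(p^c)$, $c\ge2$, counts the triangles of an $N$-vertex graph in $\widetilde O(N^c)$ operations (Theorem 4.1).

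Section 2 states the problem and the model of computation. Section 3 presents the algorithms, and Section 4 gives the lower bound.

**Literature Review.** The closest work is Taskesen et al. (2021, Theorems 5.2 and 5.4). Intersections of optimal transport balls were later studied by Awasthi et al. (2022) and Rychener et al. (2024), among others. Şen et al. (2026) decouple an intersection by means of $p\times p$ matrix multipliers, and their reformulation is exact for quadratic losses and Gaussian centers. For a single Wasserstein ball, Frank-Wolfe methods avoid semidefinite programming, but their guarantees depend polynomially on the conditioning (Shafieezadeh-Abadeh et al., 2018; Nguyen et al., 2023).

Among general solvers, the method of Huang et al. (2022) handles $\Theta(p^2)$ variables and matrices of order $\Theta(p)$ in $\widetilde O(p^{2\omega}+p^{4.5})$ operations. The faster solver of Song and Zhang (2026) requires the number of variables to be at most the matrix order, which fails here. We know of no earlier high-accuracy method for the SI problem that runs in matrix multiplication time.

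Our proofs borrow several ideas.

- A weighted sum of Bregman divergences equals one divergence plus a constant (see Banerjee et al., 2005). Liu et al. (2026) apply this fact to intersections of Bregman-Wasserstein balls.
- The rational function in the proof of Proposition 3.4 is a product of the type used by Newman (1964). Such products also underlie low-rank bounds for Sylvester equations (Beckermann and Townsend, 2017). Fawzi et al. (2019) use rational approximation to obtain semidefinite descriptions of the matrix logarithm.
- The individual terms of our barrier are due to Nesterov and Nemirovskii (1994).
- Reading a triangle count from the Taylor expansion of a spectral sum is a device of Musco et al. (2018).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $A^\dagger$ for the pseudoinverse, and $\mathbb S^p$ ($\mathbb S^p_+$) for the symmetric (positive semidefinite) matrices of order $p$. The subscripts $X$ and $Y$ select the first $p-1$ coordinates and the last coordinate. The symbol $\widetilde O$ hides polylogarithmic factors. Proofs appear in the Appendix.

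## 2. Problem Statement and Background

Let $X\in\mathbb R^d$ be a covariate, let $Y\in\mathbb R$ be a response, and put $p=d+1$. Domain $k\in\{1,\dots,K\}$ supplies a mean $\hat\mu_k$ and a covariance matrix $\hat\Sigma_k$ of $(X,Y)$, together with a radius $\rho_k$. One source and one target correspond to $K=2$. Moments are compared through one of the divergences
$$
\begin{aligned}
\mathbb D\big((\mu,\Sigma)\,\|\,(\hat\mu,\hat\Sigma)\big)&=(\mu-\hat\mu)^\top\hat\Sigma^{-1}(\mu-\hat\mu)+\operatorname{Tr}[\Sigma\hat\Sigma^{-1}]-\log\det(\Sigma\hat\Sigma^{-1})-p,\\
\mathbb W\big((\mu,\Sigma)\,\|\,(\hat\mu,\hat\Sigma)\big)&=\|\mu-\hat\mu\|^2+\operatorname{Tr}\big[\Sigma+\hat\Sigma-2(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\big].
\end{aligned}
$$
Write $\psi_k(\mu,\Sigma)$ for the chosen divergence to $(\hat\mu_k,\hat\Sigma_k)$, and set
$$
\mathbb U=\{(\mu,\Sigma)\in\mathbb R^p\times\mathbb S_+^p:\ \psi_k(\mu,\Sigma)\le\rho_k\ \text{ for all }k\}.
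$$
Throughout, $w=(\beta,-1)\in\mathbb R^p$. The largest expected loss $\mathbb E[(\beta^\top X-Y)^2]$ among distributions with moments in $\mathbb U$ is
$$
f(\beta)=\sup_{(\mu,\Sigma)\in\mathbb U}w^\top(\Sigma+\mu\mu^\top)w. \tag{1}
$$
An SI expert is a minimizer of $f$, and $f^\star$ denotes the minimum. For $\delta\in(0,1)$, we call $(\beta,\hat f)$ a *$\delta$-solution* if
$$
f(\beta)\le(1+\delta)f^\star\qquad\text{and}\qquad|\hat f-f^\star|\le\delta f^\star .
$$

**Model of Computation.** The input consists of the moments, the radii, $\delta$, and the number $L$ below. Exact real arithmetic operations, comparisons and elementary functions have unit cost. We fix $\omega\in(2,3]$ such that two $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. Inverses, determinants and Cholesky factors of positive definite matrices then have the same cost, by block recursion (Bunch and Hopcroft, 1974). One may take $\omega=2.372$ (Alman et al., 2025), or any $\omega>9/4$ according to a recent preprint (OpenAI, 2026).

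**Assumption 2.1 (Size of the instance).** The number $L\ge2$ satisfies $\|\hat\mu_k\|^2+\operatorname{Tr}[\hat\Sigma_k]\le L$ and $\rho_k\le L$ for all $k$. Some pair $(\mu,\Sigma)$ satisfies $\psi_k(\mu,\Sigma)\le\rho_k-1/L$ for all $k$. For the KL-type divergence only, we also require $\hat\Sigma_k\succ0$ and $\operatorname{Tr}[\hat\Sigma_k^{-1}]\le L$.

This assumption is in force from now on. Every strictly feasible instance satisfies it for some $L$, and the algorithms do not need to know the Slater pair.

**Stabilizing Constraint.** Taskesen et al. (2021) add the constraint $\Sigma+\mu\mu^\top\succeq\varepsilon I$ to $\mathbb U$, with a small $\varepsilon>0$, for numerical reasons. We do not need it. By part (ii) of the next lemma, our results cover that variant too when $\varepsilon$ is small.

**Lemma 2.2 (Sensitivity).** (i) Let $f_x$ be the function (1) for the radii $\rho_k+x$. If $0\le x\le1/L$, then
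$$(1-xL)f\le f_{-x}\le f\le f_x\le(1+xL)f.$$
(ii) If $\varepsilon\le\delta^2/(36pL^3)$, then the stabilizing constraint replaces $f$ by a function lying between $(1-\delta/2)f$ and $f$.

## 3. "Surround, then Intersect" at the Cost of Least Squares

### 3.1. Kullback-Leibler-type Divergence

For $\lambda$ in the probability simplex $\Delta_K$, define the KL barycenter and a reduced radius by
$$
\hat\Sigma_\lambda=\Big(\sum_k\lambda_k\hat\Sigma_k^{-1}\Big)^{-1},\qquad
\hat\mu_\lambda=\hat\Sigma_\lambda\sum_k\lambda_k\hat\Sigma_k^{-1}\hat\mu_k,\qquad
\rho_\lambda=\sum_k\lambda_k\big(\rho_k-\psi_k(\hat\mu_\lambda,\hat\Sigma_\lambda)\big).
$$
Let $f^{\rm IR}_\lambda$ be the worst-case loss over the single ball of radius $\rho_\lambda$ around $(\hat\mu_\lambda,\hat\Sigma_\lambda)$. Its minimizer is an IR-KL expert in the sense of Taskesen et al. (2021).

**Proposition 3.1 (SI-KL experts are IR-KL experts).** Suppose that the divergence is $\mathbb D$. Then $\rho_\lambda\ge1/L$ for all $\lambda\in\Delta_K$, and
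$$f(\beta)=\min_{\lambda\in\Delta_K}f^{\rm IR}_\lambda(\beta)\qquad\text{for all }\beta\in\mathbb R^d.$$
The SI expert is unique, and it is the unique minimizer of $f^{\rm IR}_\lambda$ for some $\lambda\in\Delta_K$.

The weights $\lambda$ are normalized Lagrange multipliers. Once the multipliers are fixed, the best predictor follows from linear algebra and one cubic equation. This leaves a convex problem in $K$ variables.

**Theorem 3.2 (SI-KL expert).** Suppose that the divergence is $\mathbb D$ and $K\ge2$. A deterministic algorithm finds a $\delta$-solution in
$$O\big(K^2(p^\omega+Kp^2+K^2)\log(KL/\delta)\big)$$
operations. For two domains, the cost is $O(p^\omega\log(L/\delta))$.

### 3.2. Wasserstein-type Divergence

Let $K=2$. A weighted sum of Wasserstein-type divergences does not in general reduce to a single divergence, so the preceding argument is unavailable. We work instead with the compact set
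$$
\mathcal C=\{b\in\mathbb R^p:\ bb^\top\preceq\Sigma+\mu\mu^\top\text{ for some }(\mu,\Sigma)\in\mathbb U\}.
$$
For $M\succeq0$, the ellipsoid $\{b:bb^\top\preceq M\}$ has support function $\sqrt{w^\top Mw}$. Hence
$$
\sqrt{f(\beta)}=\max_{b\in\mathcal C}w^\top b. \tag{2}
$$

We call $A_1,A_2\in\mathbb R^{p\times p}$ *aligned factors* if $A_kA_k^\top=\hat\Sigma_k$ and $\Gamma=A_1^\top A_2$ belongs to $\mathbb S^p_+$. They always exist: given a singular value decomposition $\hat\Sigma_1^{1/2}\hat\Sigma_2^{1/2}=U_1\Gamma U_2^\top$, take $A_k=\hat\Sigma_k^{1/2}U_k$. The divergence between the two centers is then
$$W_0=\|\hat\mu_1-\hat\mu_2\|^2+\|A_1-A_2\|^2.$$
For $b,u,v\in\mathbb R^p$ and $m,c\in\mathbb R$, we abbreviate
$$
E=\big[\,b-m\hat\mu_1-A_1(u+v),\ \ b-m\hat\mu_2-A_2(u-v)\,\big]\in\mathbb R^{p\times2},\qquad
R(c)=\begin{bmatrix}\rho_1&c\\c&\rho_2\end{bmatrix}.
$$

**Proposition 3.3 (Exact description).** A vector $b$ belongs to $\mathcal C$ if and only if there are $m,t,c\in\mathbb R$, $u,v\in\mathbb R^p$ and $Q\in\mathbb S^p$ with $0\preceq Q\preceq I$ such that
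$$t\ge0,\qquad m^2+t\le1,\qquad E^\top E\preceq R(c), \tag{3a}$$
$$W_0+4\operatorname{Tr}[\Gamma Q]\le\rho_1+\rho_2-2c, \tag{3b}$$
$$(u+sv)(u+sv)^\top\preceq t\,(I-Q+s^2Q)\qquad\text{for all }s\in\mathbb R. \tag{3c}$$

The matrix $Q$ measures how far the adversary departs from the optimal coupling of the two domains. It is the only variable with $\Theta(p^2)$ entries. Because (3c) involves just one real parameter, rational approximation in $s$ allows us to replace $Q$ by a matrix of low rank while keeping the description convex.

Fix an integer $\ell$ with $2^\ell\ge L^2$, and put
$$
n=2\ell(2\ell+1),\qquad \pi(s)=\prod_{j=-\ell}^{\ell}(s^2+4^j)^\ell,\qquad z(s)=(1,s,\dots,s^n)^\top .
$$
Note that $\pi$ has degree $n$. Introduce variables $G,H\in\mathbb R^{p\times(n+1)}$ and $\Lambda_1,\Lambda_2\in\mathbb S^{n+1}$, subject to
$$Gz(s)+sHz(s)=\pi(s)(u+sv),\qquad z(s)^\top(\Lambda_1+\Lambda_2)z(s)=t\,\pi(s)^2, \tag{4a}$$
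$$[G,H]^\top[G,H]\preceq\operatorname{diag}(\Lambda_1,\Lambda_2), \tag{4b}$$
$$W_0+4\operatorname{Tr}[\Gamma H\Lambda_2^\dagger H^\top]\le\rho_1+\rho_2-2c. \tag{4c}$$
The conditions (4a) are identities between polynomials in $s$, so they amount to finitely many linear equations. Let $\mathcal F_\ell$ be the set of tuples $(b,m,t,c,u,v,G,H,\Lambda_1,\Lambda_2)$ satisfying (3a) and (4a)–(4c). Let $\mathcal C_\ell$ be its projection onto $b$.

**Proposition 3.4 (Compressed description).** We have
$$(1-2^{-\ell})^2\,\mathcal C\subseteq\mathcal C_\ell\subseteq\mathcal C.$$
The set $\mathcal F_\ell$ is convex and compact, and its relative interior admits an explicit self-concordant barrier with parameter $3n+7$.

The compressed description has $O(p\ell^2+\ell^4)$ variables, a barrier parameter of order $\ell^2$, and an error exponentially small in $\ell$. An interior point method therefore needs few Newton steps, each of dimension nearly linear in $p$.

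**Theorem 3.5 (SI-Wasserstein expert).** Suppose that the divergence is $\mathbb W$ and $K=2$. A deterministic algorithm finds a $\delta$-solution in
$$O\big(p^\omega\operatorname{polylog}(pL/\delta)\big)$$
operations. It performs $O(\log(pL/\delta))$ products, inversions and Cholesky factorizations of $p\times p$ matrices, followed by $O(\log^4(L/\delta))$ Newton steps.

The theorem needs no lower bound on the eigenvalues of $\hat\Sigma_1$ or $\hat\Sigma_2$. This matters in domain adaptation, because the empirical covariance matrix of at most $p$ target samples is singular.

## 4. Optimality of the Exponent

An expert is only a vector, so one might hope to find it faster than a matrix product. The next theorem gives evidence against this.

**Theorem 4.1 (Reduction from triangle counting).** Fix either divergence, let $K=2$, and let $c\ge2$. Suppose that an algorithm finds $\beta$ with $f(\beta)\le(1+\delta)f^\star$ in $O(p^c\operatorname{polylog}(pL/\delta))$ operations. Then the triangles of any graph on $N$ vertices can be counted in $O(N^c\operatorname{polylog}N)$ operations.

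For dense graphs, we know of no method that improves on the exponent obtained by cubing the adjacency matrix (Itai and Rodeh, 1978).

**Concluding Remarks.** Up to logarithmic factors, hedging against the intersection of a source ball and a target ball costs no more than inverting a covariance matrix. Our bounds concern exact arithmetic. We make no claim about floating-point stability or practical speed, and an implementation of (4a) would need a better conditioned basis than the monomials. Proposition 3.3 relies on the factorization of matrix polynomials in one variable, which ties it to two domains. Whether three Wasserstein-type balls can be handled at the same cost remains open.

## A. Appendix

We use three known results.

**(F1) The Wasserstein-type divergence** (Gelbrich, 1990; Bhatia et al., 2019). The function $\sqrt{\mathbb W}$ is a metric, and $\mathbb W$ is the minimum of $\mathbb E\|\xi-\xi'\|^2$ over all joint laws whose marginals have the prescribed moments. For matrices $A,A'$ of equal size,
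$$\mathbb W\big((\mu,AA^\top)\,\|\,(\mu',A'A'^\top)\big)\le\|[\mu,A]-[\mu',A']\|^2 .$$
If they are square, equality holds after replacing $A'$ by $A'O$ for a suitable orthogonal $O$.

**(F2) Matrix polynomials** (Calderón, 1973; Choi et al., 1980). Suppose that $F_0,F_1,F_2\in\mathbb S^p$ and $F(s)=F_0+sF_1+s^2F_2\succeq0$ for all real $s$. Then $F(s)=(B_0+sB_1)(B_0+sB_1)^\top$ for some real, possibly rectangular, matrices $B_0,B_1$.

**(F3) Path following** (Renegar, 2001, Theorem 2.4.1). Let a bounded open convex set carry a self-concordant barrier with parameter $\nu$. Suppose that it contains the ball of radius $r_1$, and lies in the ball of radius $r_2$, around a known point. Then $O(\sqrt\nu\log(\nu r_2/(\vartheta r_1)))$ Newton steps produce a point of the set that maximizes a given linear function to within $\vartheta$ times the range of that function.

### A.1. Proofs for Section 2

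**Proof of Lemma 2.2.** Each $\psi_k$ is convex in $(\mu,M)$, where $M=\Sigma+\mu\mu^\top$. For $\mathbb D$, it is an affine function minus $\log\det(M-\mu\mu^\top)$. For $\mathbb W$, convexity follows from (F1) by mixing joint laws. The loss $w^\top Mw$ is linear in $M$ and nonnegative.

In these coordinates, mix a pair in $\mathbb U$ with the Slater pair, giving the latter weight $xL$. The mixture is feasible for the radii $\rho_k-x$, so $f_{-x}\ge(1-xL)f$. Likewise, a pair feasible for the radii $\rho_k+x$ is moved into $\mathbb U$ by giving the Slater pair weight $xL/(1+xL)$. Thus $f\ge f_x/(1+xL)$. The other inequalities in (i) hold by inclusion.

Adding $\varepsilon I$ to $\Sigma$ increases $\mathbb D$ by at most $\varepsilon L$ and $\sqrt{\mathbb W}$ by at most $\sqrt{p\varepsilon}$. On $\mathbb U$ it therefore increases $\psi_k$ by at most
$$\max\{\varepsilon L,\ 2\sqrt{p\varepsilon L}+p\varepsilon\}\le\delta/(2L).$$
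It also enforces the stabilizing constraint and does not decrease the loss. The stabilized objective is thus at least $f_{-\delta/(2L)}$, and (ii) follows from (i). ∎

### A.2. Proofs for Section 3.1

**Proof of Proposition 3.1.** We have the identity
$$
\sum_k\lambda_k\big(\rho_k-\psi_k(\mu,\Sigma)\big)=\rho_\lambda-\mathbb D\big((\mu,\Sigma)\,\|\,(\hat\mu_\lambda,\hat\Sigma_\lambda)\big). \tag{A.1}
$$
Indeed, the terms depending on $(\mu,\Sigma)$ agree, and the two sides coincide at the barycenter. Evaluating (A.1) at the Slater pair gives $\rho_\lambda\ge1/L$.

For $\kappa\in\mathbb R^K_+$, define the jointly convex function
$$
\mathcal L(\beta,\kappa)=\sup_{\mu,\ \Sigma\succ0}\Big\{w^\top(\Sigma+\mu\mu^\top)w+\sum_k\kappa_k\big(\rho_k-\psi_k(\mu,\Sigma)\big)\Big\}. \tag{A.2}
$$
Convexity in $(\mu,M)$ and Slater's condition yield $f(\beta)=\min_{\kappa\ge0}\mathcal L(\beta,\kappa)$. Since $\mathcal L(\beta,0)=\infty$, we may write $\kappa=r\lambda$ with $r>0$ and $\lambda\in\Delta_K$. By (A.1) and the same duality for one ball, $\min_{r>0}\mathcal L(\beta,r\lambda)=f^{\rm IR}_\lambda(\beta)$. This proves the formula.

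On a ball of radius $\rho$ around $(\hat\mu,\hat\Sigma)$, each eigenvalue $y$ of $\Sigma\hat\Sigma^{-1}$ obeys $y-\log y-1\le\rho$. Hence $\Sigma\succeq e^{-1-\rho}\hat\Sigma$, and so $f$ and all $f^{\rm IR}_\lambda$ are strongly convex. Let $\beta^\star$ minimize $f$, and choose $\lambda$ with $f^{\rm IR}_\lambda(\beta^\star)=f^\star$. As $f^{\rm IR}_\lambda\ge f\ge f^\star$, the point $\beta^\star$ also minimizes $f^{\rm IR}_\lambda$. ∎

**Proof of Theorem 3.2.** We minimize the convex function $g(\kappa)=\inf_\beta\mathcal L(\beta,\kappa)$, whose minimum over $\mathbb R_+^K$ is $f^\star$.

*Evaluating $g$.* Write $\kappa=r\lambda$, $a=w^\top\hat\Sigma_\lambda w$ and $m=w^\top\hat\mu_\lambda$. By (A.1), problem (A.2) has a single center, as in Taskesen et al. (2021, Lemma A.2). It is unbounded if $a\ge r$. Otherwise it is concave in $(\mu,\Sigma)$, and the first-order conditions give the maximizer
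$$\Sigma^\circ=(\hat\Sigma_\lambda^{-1}-ww^\top/r)^{-1},\qquad\mu^\circ=\Sigma^\circ\hat\Sigma_\lambda^{-1}\hat\mu_\lambda,$$
with value
$$
\mathcal L(\beta,\kappa)=r\Big(\rho_\lambda+\frac{m^2}{r-a}-\log\Big(1-\frac ar\Big)\Big). \tag{A.3}
$$
Denote the blocks of the barycenter by $\Sigma_{XX}$, $\Sigma_{XY}$ and $\mu_X$, and put $\alpha=\sum_k\kappa_k(\hat\Sigma_k^{-1})_{pp}$. Substituting $\beta=\Sigma_{XX}^{-1}\Sigma_{XY}+x$ and using the Schur complement formula gives
$$a=r/\alpha+x^\top\Sigma_{XX}x,\qquad m=m_0+\mu_X^\top x,$$
where $m_0$ is the value of $m$ at $x=0$. Hence $g(\kappa)$ is finite exactly when $\alpha>1$.

Expression (A.3) increases with $a$. Among vectors $x$ with a given value of $\mu_X^\top x$, the best one therefore has the form $x=\theta\Sigma_{XX}^{-1}\mu_X$. Put $h=\mu_X^\top\Sigma_{XX}^{-1}\mu_X$ and $q=r-r/\alpha$. If $h=0$, then $x=0$ is optimal. Otherwise (A.3) is strictly convex in $\theta$ on the interval $h\theta^2<q$ and diverges at its ends. Its minimizer is the unique root in this interval of
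$$
(m_0+h\theta+\theta)(q-h\theta^2)+\theta(m_0+h\theta)^2=0. \tag{A.4}
$$
This cubic is solved with $O(1)$ elementary function evaluations. We obtain $g(\kappa)$ and a minimizer $\beta(\kappa)$.

*A subgradient.* Freeze $(\mu^\circ,\Sigma^\circ)$ at its value for $(\beta(\kappa),\kappa)$. The expression in braces in (A.2) then minorizes $\mathcal L$ and touches it at that point. Its gradient in $\beta$ thus vanishes there, and by convexity $\beta(\kappa)$ minimizes it. It follows that
$$g(\kappa')\ge g(\kappa)+\sum_k(\kappa_k'-\kappa_k)\big(\rho_k-\psi_k(\mu^\circ,\Sigma^\circ)\big)\qquad\text{for all }\kappa'\ge0.$$
Once the inverses and determinants of the $\hat\Sigma_k$ are stored, the value and this subgradient cost $O(p^\omega+Kp^2)$ operations.

*Localization.* Taking $\beta=0$ and $\kappa=(2L,0,\dots,0)$ in (A.3) gives $f^\star\le2L(L+1+\log2)\le4L^2$. The Slater pair gives $g(\kappa)\ge r/L$, and $\alpha>1$ forces $r>1/L$. Thus $f^\star\ge L^{-2}$, and a minimizer $\kappa^\star$ has $\sum_k\kappa_k^\star\le4L^3$. Since $\psi_k\ge0$, we also have $g(\kappa^\star+\kappa')\le f^\star+L\sum_k\kappa'_k$ for $\kappa'\ge0$. Consequently $g\le(1+\delta)f^\star$ on the cube $\kappa^\star+[0,\delta/(KL^3)]^K$.

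Run the central-cut ellipsoid method from the ball of radius $5L^3$ around the origin. Cut with a violated condition among $\kappa\ge0$ and $\alpha>1$ if there is one, and with the subgradient otherwise. A zero subgradient certifies optimality. Each update costs $O(K^2)$ operations and multiplies the volume by at most $e^{-1/(2K+2)}$ (Grötschel et al., 1988).

After $O(K^2\log(KL/\delta))$ steps, some point of the cube must have been cut off. Only a subgradient cut can do this, and its center then has $g(\kappa)\le(1+\delta)f^\star$. Since $f(\beta(\kappa))\le g(\kappa)$, the best center found gives the $\delta$-solution $(\beta(\kappa),g(\kappa))$. ∎

### A.3. Proofs for Section 3.2

**Proof of Proposition 3.3.** We begin with an identity. Let $O_1,O_2$ be matrices of equal size with $O_kO_k^\top=I_p$, and put
$$O_\pm=\tfrac12(O_1\pm O_2),\qquad Q=O_-O_-^\top,\qquad Z_k=[\hat\mu_k,A_kO_k].$$
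Expanding, and using the symmetry of $\Gamma$, gives
$$
(O_++sO_-)(O_++sO_-)^\top=I-Q+s^2Q,\qquad\|Z_1-Z_2\|^2=W_0+4\operatorname{Tr}[\Gamma Q]. \tag{A.5}
$$

*Necessity.* Let $bb^\top\preceq\Sigma+\mu\mu^\top$ with $(\mu,\Sigma)\in\mathbb U$, and put $Z=[\mu,\Sigma^{1/2}]$. Then $b=Zh$ for some $h=(m,g)$ with $\|h\|\le1$. By (F1), there are orthogonal matrices $O_k$ with $\|Z-Z_k\|^2\le\rho_k$. Define $Q$ as above, and set
$$u=O_+g,\qquad v=O_-g,\qquad t=\|g\|^2,\qquad c=\operatorname{Tr}[(Z-Z_1)^\top(Z-Z_2)].$$
The first identity in (A.5) implies $0\preceq Q\preceq I$ and (3c). The columns of $E$ are $(Z-Z_k)h$, so every $x\in\mathbb R^2$ satisfies
$$\|Ex\|^2\le\|x_1(Z-Z_1)+x_2(Z-Z_2)\|^2\le x^\top R(c)x.$$
This proves (3a). The second inequality at $x=(1,-1)$, combined with (A.5), gives (3b).

*Sufficiency.* If $t>0$, use (F2) to write
$$I-Q+s^2Q-(u+sv)(u+sv)^\top/t=(B_0+sB_1)(B_0+sB_1)^\top,$$
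and set $O_+=[u/\sqrt t,B_0]$, $O_-=[v/\sqrt t,B_1]$ and $g=(\sqrt t,0,\dots,0)$. If $t=0$, then $u=v=0$, and we set $O_+=[(I-Q)^{1/2},0]$, $O_-=[0,Q^{1/2}]$ and $g=0$.

In both cases $u=O_+g$, $v=O_-g$, and the first identity in (A.5) holds. Thus $O_-O_-^\top=Q$, and taking $s=\pm1$ shows that $O_1=O_++O_-$ and $O_2=O_+-O_-$ have orthonormal rows. Append a zero column to these matrices, and one entry to $g$, so that $h=(m,g)$ is a unit vector. The columns of $E$ are then $e_k=b-Z_kh$.

Put $S=R(c)-E^\top E\succeq0$ and $\Delta=\|(Z_1-Z_2)(I-hh^\top)\|$. By (A.5) and (3b),
$$
\Delta^2=\|Z_1-Z_2\|^2-\|e_1-e_2\|^2\le S_{11}+S_{22}-2S_{12}\le\big(\sqrt{S_{11}}+\sqrt{S_{22}}\big)^2 .
$$
Choose $\theta\in[0,1]$ with $(1-\theta)\Delta\le\sqrt{S_{11}}$ and $\theta\Delta\le\sqrt{S_{22}}$, and define
$$Z=bh^\top+\big(\theta Z_1+(1-\theta)Z_2\big)(I-hh^\top).$$
Then
$$\|Z-Z_1\|^2=\|e_1\|^2+(1-\theta)^2\Delta^2\le\rho_1,\qquad\|Z-Z_2\|^2=\|e_2\|^2+\theta^2\Delta^2\le\rho_2.$$
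Write $Z=[\mu,A]$. By (F1), $(\mu,AA^\top)\in\mathbb U$. Finally, $b=Zh$ implies $bb^\top\preceq ZZ^\top=AA^\top+\mu\mu^\top$. ∎

We record some consequences of Assumption 2.1. Put $\rho_k'=\rho_k-1/L\ge0$ and $c_0=-\sqrt{\rho_1'\rho_2'}$. The triangle inequality gives $W_0\le(\sqrt{\rho_1'}+\sqrt{\rho_2'})^2$. Hence
$$
R(c_0)\succeq I/L,\qquad W_0+2/L\le\rho_1+\rho_2-2c_0,\qquad\operatorname{Tr}[\Gamma]\le\|A_1\|\|A_2\|\le L. \tag{A.6}
$$
Apply Proposition 3.3 with $c=c_0$ and with $m,t,u,v,Q$ equal to zero. This shows that $\mathcal C$ contains every $b$ with $2\|b\|^2\le1/L$. The triangle inequality also gives $\operatorname{Tr}[\Sigma+\mu\mu^\top]\le4L$ on $\mathbb U$. Therefore
$$
\{b:\|b\|\le(2L)^{-1/2}\}\subseteq\mathcal C\subseteq\{b:\|b\|\le2\sqrt L\}. \tag{A.7}
$$
From now on, $\eta=2^{-\ell}$.

**Lemma A.1 (Inclusions).** We have $(1-\eta)^2\mathcal C\subseteq\mathcal C_\ell\subseteq\mathcal C$. Moreover, every point of $\mathcal F_\ell$ satisfies the conditions of Proposition 3.3 with $Q=H\Lambda_2^\dagger H^\top$.

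**Proof.** Take a point of $\mathcal F_\ell$, and put $F_1=G(\Lambda_1^\dagger)^{1/2}$ and $F_2=H(\Lambda_2^\dagger)^{1/2}$. Constraint (4b) implies
$$G=F_1\Lambda_1^{1/2},\qquad H=F_2\Lambda_2^{1/2},\qquad F_1F_1^\top+F_2F_2^\top\preceq I.$$
In particular, $Q=F_2F_2^\top$ lies between $0$ and $I$. By (4a),
$$
\pi(s)(u+sv)=[F_1,\,sF_2]\begin{bmatrix}\Lambda_1^{1/2}z(s)\\ \Lambda_2^{1/2}z(s)\end{bmatrix},
$$
and the last vector has squared norm $t\pi(s)^2$. As $\pi(s)>0$, we obtain
$$(u+sv)(u+sv)^\top\preceq t(F_1F_1^\top+s^2Q)\preceq t(I-Q+s^2Q).$$
This is (3c), while (3b) is (4c). Thus $\mathcal C_\ell\subseteq\mathcal C$.

For the other inclusion, start from any solution of (3a)–(3c) with $0\preceq Q\preceq I$.

*Step 1: moving the spectrum of $Q$ away from $0$ and $1$.* The solutions form a convex set, because (3c) is equivalent to the linear matrix inequalities
$$\begin{bmatrix}t&(u+sv)^\top\\u+sv&I-Q+s^2Q\end{bmatrix}\succeq0.$$
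By (A.6), one solution is $c=c_0$, $Q=I/(2L^2)$, with all other variables zero. Mix it into the given solution with weight $\eta$, and then multiply $b,m,u,v$ by $1-\eta$.

The vector $b$ has now been scaled by $(1-\eta)^2$. Constraints (3a) and (3b) still hold, and (3c) holds even with $t'=(1-\eta)^2t$ in place of $t$. All eigenvalues of $Q$ and of $P=I-Q$ are at least $\eta/(2L^2)\ge4^{-\ell}/2$.

Since $\Gamma\succeq0$, it suffices to find $G,H,\Lambda_1,\Lambda_2$ satisfying (4a), (4b) and $H\Lambda_2^\dagger H^\top\preceq Q$. This task is invariant under orthogonal changes of basis in $\mathbb R^p$, so assume that $Q$ is diagonal. The ratios $\zeta_i=P_{ii}/Q_{ii}$ lie in $[4^{-\ell}/2,\ 2\cdot4^\ell]$.

*Step 2: splitting $u+sv$.* Every $x\in\mathbb R^p$ gives a splitting $u+sv=(u+sx)+s(v-x)$. Assign to it the energy
$$
\mathcal E_s(x)=(u+sx)^\top P^{-1}(u+sx)+(v-x)^\top Q^{-1}(v-x).
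$$
This is a separable, strictly convex quadratic in $x$. Its minimizer and minimum are
$$
x_i^\star(s)=\frac{\zeta_iv_i-su_i}{s^2+\zeta_i},\qquad
\mathcal E_s(x^\star(s))=(u+sv)^\top(P+s^2Q)^{-1}(u+sv)\le t'.
$$
Setting $s=0$ and letting $s\to\infty$ in the last inequality gives $u^\top P^{-1}u\le t'$ and $v^\top Q^{-1}v\le t'$. Hence $\mathcal E_s(0)\le2t'$ for every $s$.

*Step 3: a common denominator.* Define
$$
\theta_i(s)=\prod_{j=-\ell}^{\ell}\left(\frac{s^2-4^j}{s^2+4^j}\cdot\frac{\zeta_i-4^j}{\zeta_i+4^j}\right)^{\ell},\qquad x_i(s)=(1-\theta_i(s))\,x_i^\star(s).
$$
The function $\pi(s)(1-\theta_i(s))$ is a polynomial in $s^2$ of degree at most $n/2$. It vanishes at $s^2=-\zeta_i$, where both $\pi$ and $\pi\theta_i$ equal $\prod_j(4^j-\zeta_i)^\ell$. It is therefore divisible by $s^2+\zeta_i$. Thus $\pi(s)x_i(s)$ is a polynomial in $s$ of degree at most $n-1$.

Every fraction in $\theta_i(s)$ has modulus at most one for real $s$. Moreover, some $4^j$ is within a factor of two of $\zeta_i$, and for this $j$ the second fraction has modulus at most $1/3$. Hence $|\theta_i(s)|\le3^{-\ell}$. By separability,
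$$
\mathcal E_s(x(s))-\mathcal E_s(x^\star(s))\le9^{-\ell}\big(\mathcal E_s(0)-\mathcal E_s(x^\star(s))\big).
$$
It follows that $\mathcal E_s(x(s))\le(1+2\cdot9^{-\ell})t'\le t$ for all real $s$.

*Step 4: the compressed variables.* Define $G$ and $H$ as the coefficient matrices in
$$Gz(s)=\pi(s)(u+sx(s)),\qquad Hz(s)=\pi(s)(v-x(s)).$$
Both right-hand sides are polynomials of degree at most $n$. The polynomial $\pi(s)^2\big(t-\mathcal E_s(x(s))\big)$ is nonnegative and has degree at most $2n$. It is thus a sum of squares, and equals $z(s)^\top\Omega z(s)$ for some $\Omega\succeq0$. Set
$$\Lambda_1=G^\top P^{-1}G+\Omega,\qquad\Lambda_2=H^\top Q^{-1}H.$$
Then (4a) holds. Since $[P^{1/2},Q^{1/2}]$ has orthonormal rows, all $y_1,y_2\in\mathbb R^{n+1}$ satisfy
$$\|Gy_1+Hy_2\|^2\le\|P^{-1/2}Gy_1\|^2+\|Q^{-1/2}Hy_2\|^2,$$
which gives (4b). Finally, $Q^{-1/2}H\Lambda_2^\dagger H^\top Q^{-1/2}$ is an orthogonal projection, so $H\Lambda_2^\dagger H^\top\preceq Q$. ∎

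**Lemma A.2 (Geometry).** The set $\mathcal F_\ell$ is convex and compact, with diameter at most $2^{O(\ell^3)}$. Within the linear space defined by (4a), all its inequality constraints hold strictly on a ball of radius $2^{-O(\ell^3)}$ around an explicit point. The implied constants are absolute.

**Proof.** Under (4b), we have $\ker\Lambda_2\subseteq\ker H$ and $H\Lambda_2^\dagger H^\top\preceq I$. By Schur complements, (4c) then holds if and only if some $Q\preceq I$ satisfies (3b) and
$$\begin{bmatrix}Q&H\\H^\top&\Lambda_2\end{bmatrix}\succeq0.$$
So $\mathcal F_\ell$ is the projection of a closed convex set along a bounded variable. It is therefore closed and convex.

Lemma A.1 and (A.7) give $\|b\|\le2\sqrt L$ and $\|u\|,\|v\|\le1$. By (3a), $|m|,t\le1$ and $|c|\le L$. If $xx^\top\preceq\Lambda_1+\Lambda_2$, then (4a) gives
$$|x^\top z(s)|\le\pi(s)\le(n^2+4^\ell)^{n/2}\qquad\text{for }s=0,1,\dots,n.$$
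The Lagrange basis polynomials for these nodes have coefficients of modulus at most $(n+1)!$. Thus $\|x\|\le2^{O(\ell^3)}$, and hence $\operatorname{Tr}[\Lambda_1+\Lambda_2]\le2^{O(\ell^3)}$. By (4b), this trace also bounds $\|G\|^2+\|H\|^2$. This proves the bound on the diameter.

Write $\pi(s)^2=\sum_{i=0}^n\pi_is^{2i}$. This is a product of $n$ factors $s^2+4^j$ with $j\ge-\ell$, so every $\pi_i$ is at least $4^{-\ell n}$. Consider the point
$$
t=\tfrac12,\qquad c=c_0,\qquad\Lambda_1=\Lambda_2=\tfrac14\operatorname{diag}(\pi_0,\dots,\pi_n),
$$
with all other variables zero. It satisfies (4a). By (A.6), every scalar slack and every eigenvalue of a matrix slack is at least $\gamma=4^{-\ell n-1}$.

A perturbation of norm $\tau\le\gamma/2$ changes each slack by $O(L\tau)$. For the trace term in (4c), this follows from $\operatorname{Tr}[\Gamma H\Lambda_2^{-1}H^\top]\le2L\tau^2/\gamma\le L\tau$. The other terms are linear or quadratic, and $\|E\|=O(\sqrt L\,\tau)$. A small constant multiple of $\gamma/L$ is therefore an admissible radius. ∎

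**Lemma A.3 (Barrier).** On the linear space defined by (4a), the function
$$
\begin{aligned}
\Phi={}&-\log(1-t-m^2)-\log\det\big(R(c)-E^\top E\big)-\log\det\big(\operatorname{diag}(\Lambda_1,\Lambda_2)-[G,H]^\top[G,H]\big)\\
&-\log\big(\rho_1+\rho_2-2c-W_0-4\operatorname{Tr}[\Gamma H\Lambda_2^{-1}H^\top]\big)-\log\det\Lambda_2
\end{aligned}
$$
is a self-concordant barrier with parameter $3n+7$ for the strictly feasible points of $\mathcal F_\ell$.

**Proof.** The condition $t>0$ needs no term of its own, because it follows from (4a) and $\Lambda_1,\Lambda_2\succ0$.

For $S\in\mathbb S^q$ and a matrix $Z$ with $q$ columns,
$$-\log\det(S-Z^\top Z)=-\log\det\begin{bmatrix}I&Z\\Z^\top&S\end{bmatrix}$$
is self-concordant on $\{S\succ Z^\top Z\}$. A self-concordant function $F$ has parameter $q$ exactly when $e^{-F/q}$ is concave. Here $\det(S-Z^\top Z)^{1/q}$ is concave, as a monotone concave function of a matrix-concave map. The first three terms of $\Phi$ thus have parameters $1$, $2$ and $2n+2$.

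Write the last two terms as $\Psi=-\log\xi+F$, where $F=-\log\det\Lambda_2$. Move along a line with parameter $\tau$ and velocities $\dot H$ and $\dot\Lambda_2$, and put $V=\dot H-H\Lambda_2^{-1}\dot\Lambda_2$. Since $H+\tau\dot H=H\Lambda_2^{-1}(\Lambda_2+\tau\dot\Lambda_2)+\tau V$, the function $\xi$ equals an affine function of $\tau$ minus
$$4\tau^2\operatorname{Tr}\big[\Gamma V(\Lambda_2+\tau\dot\Lambda_2)^{-1}V^\top\big].$$
At $\tau=0$, this gives $\xi''\le0$ and $|\xi'''|\le-3\xi''\sqrt{F''}$, because $\sqrt{F''}=\|\Lambda_2^{-1/2}\dot\Lambda_2\Lambda_2^{-1/2}\|$.

Put $a_1=|\xi'|/\xi$, $a_2=\sqrt{-\xi''/\xi}$ and $a_3=\sqrt{F''}$. Then $\Psi''=a_1^2+a_2^2+a_3^2$, and by homogeneity it suffices to treat $\Psi''=1$. We find
$$
|\Psi'''|\le2a_1^3+3a_1a_2^2+3a_2^2a_3+2a_3^3=(a_1+a_3)\big(3-(a_1+a_3)^2\big)\le2,
$$
and $|\Psi'|\le a_1+\sqrt{n+1}\,a_3\le\sqrt{n+2}$. Thus $\Psi$ is self-concordant with parameter $n+2$.

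The parameters add up to $3n+7$. Each term of $\Phi$ is bounded below on the bounded domain, and at least one diverges at every boundary point. ∎

**Proof of Proposition 3.4.** Combine Lemmas A.1, A.2 and A.3. ∎

**Proof of Theorem 3.5.** Take $\ell=\lceil\log_2(CL^3/\delta)\rceil$ for a sufficiently large absolute constant $C$.

*Step 1: aligned factors for a nearby instance.* Put $\epsilon=\eta/\sqrt p$. Compute a Cholesky factor $A_1$ with $A_1A_1^\top=\hat\Sigma_1+\epsilon^2I$, and let $T=A_1^\top\hat\Sigma_2A_1$. Run Newton's iteration for the square root,
$$\Gamma_0=(1+\operatorname{Tr}[T])I,\qquad\Gamma_{j+1}=\tfrac12(\Gamma_j+\Gamma_j^{-1}T).$$
All iterates are diagonal in an eigenbasis of $T$. For an eigenvalue $\tau$ of $T$, the corresponding entries obey
$$0<\gamma_{j+1}-\sqrt\tau=\frac{(\gamma_j-\sqrt\tau)^2}{2\gamma_j}\le\tfrac12(\gamma_j-\sqrt\tau).$$
After $O(\log(pL/\delta))$ steps, we have $\Gamma\succ0$ within $\epsilon^2$ of $T^{1/2}$ in spectral norm. Set $A_2=A_1^{-\top}\Gamma$. Then $A_1^\top A_2=\Gamma$, so $A_1,A_2$ are exactly aligned for the centers $(\hat\mu_k,A_kA_k^\top)$.

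The matrix $A_1^{-\top}T^{1/2}$ is a factor of $\hat\Sigma_2$, and $A_1^{-1}$ has spectral norm at most $1/\epsilon$. Hence $\|A_2-A_1^{-\top}T^{1/2}\|\le\sqrt p\,\epsilon=\eta$. Also $\|(\hat\Sigma_1+\epsilon^2I)^{1/2}-\hat\Sigma_1^{1/2}\|\le\eta$. By (F1), each center has moved by at most $\eta$ in the metric $\sqrt{\mathbb W}$.

The new objective therefore lies between $f_{-x}$ and $f_x$ for $x=3\eta\sqrt L$. By Lemma 2.2, it is within a factor $1\pm3\eta L^{3/2}$ of $f$. The new instance satisfies Assumption 2.1 with $2L$ in place of $L$. For large $C$, a $\delta/4$-solution of the new instance is thus a $\delta$-solution of the original one. We now work with the new instance and rename $2L$ as $L$.

*Step 2: a regularized dual problem.* Let $b^\circ$ maximize
$$\Theta(b)=-b_Y-\frac{\|b_X\|^2}{2\eta}=\min_\beta\Big\{w^\top b+\frac\eta2\|\beta\|^2\Big\}$$
over $\mathcal C_\ell$. To approximate $b^\circ$, add a variable $y$ with $\|b_X\|^2<y<5L$ and maximize the linear function $-b_Y-y/(2\eta)$. By (A.7) and the density of strictly feasible points in $\mathcal F_\ell$, its supremum is $\Theta(b^\circ)$. Its range is $2^{O(\ell)}$.

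Use the barrier $\Phi-\log(y-\|b_X\|^2)-\log(5L-y)$, which has parameter $3n+9$. Start at the point of Lemma A.2 with $y=1$. By (F3), $O(\sqrt n\,\ell^3)=O(\ell^4)$ Newton steps give
$$\tilde b\in\mathcal C_\ell\qquad\text{with}\qquad\Theta(\tilde b)\ge\Theta(b^\circ)-\eta^3/2.$$
The algorithm returns $\tilde\beta=-\tilde b_X/\eta$ and $\hat f=\Theta(\tilde b)^2$.

*Step 3: accuracy.* Put $\sigma(\beta)=\max_{b\in\mathcal C_\ell}w^\top b$. By (2) and Proposition 3.4,
$$(1-\eta)^2\sqrt f\le\sigma\le\sqrt f.$$
By (A.7), $\sigma$ is $2\sqrt L$-Lipschitz and $\|w\|^2/(2L)\le f(\beta)\le4L\|w\|^2$. In particular, $f^\star\ge1/(2L)$, and $f$ has a minimizer $\beta^\star$ with $\|\beta^\star\|^2\le8L^2$.

Let $\beta^\circ=-b_X^\circ/\eta$. Since $\nabla\Theta(b^\circ)=(\beta^\circ,-1)$, first-order optimality says that $b^\circ$ attains the maximum defining $\sigma(\beta^\circ)$. Hence
$$
(1-\eta)^2\sqrt{f^\star}\le\sigma(\beta^\circ)\le\sigma(\beta^\circ)+\frac\eta2\|\beta^\circ\|^2=\Theta(b^\circ)\le\sigma(\beta^\star)+\frac\eta2\|\beta^\star\|^2\le\sqrt{f^\star}+4\eta L^2 .
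$$
First-order optimality also gives $\Theta(b^\circ)-\Theta(\tilde b)\ge\|\tilde b_X-b_X^\circ\|^2/(2\eta)$, so $\|\tilde\beta-\beta^\circ\|\le\eta$. Consequently,
$$
\sqrt{f(\tilde\beta)}\le(1-\eta)^{-2}\big(\sqrt{f^\star}+4\eta L^2+2\eta\sqrt L\big).
$$
Since $f^\star\ge1/(2L)$, both $f(\tilde\beta)$ and $\hat f$ equal $(1+O(\eta L^{5/2}))f^\star$. For large $C$, the output is a $\delta/4$-solution.

*Step 4: the cost of a Newton step.* Each coefficient equation in (4a) contains a variable that appears in no other. For the vector identity, this is an entry of $G$ or of the last column of $H$. For the scalar identity, it is an entry of $\Lambda_1$. The equations can therefore be eliminated explicitly.

Compute once a Cholesky factorization $\Gamma=B^\top B$. Regard the barrier as a function of the $O(pn+n^2)$ quantities
$$(b,m,t,c,y,G,H,BH,E,\Lambda_1,\Lambda_2).$$
In this form it can be evaluated in $p\operatorname{poly}(n)$ operations. Its gradient and Hessian then cost $p^2\operatorname{poly}(n)$ operations by reverse differentiation (Baur and Strassen, 1983).

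These quantities depend linearly on the free variables. Forming and solving the Newton system thus takes $O(1)$ products and positive definite inversions of matrices of order $O(pn+n^2)$. This costs $p^\omega\operatorname{poly}(\ell)$ operations, which completes the proof. ∎

### A.4. Proof for Section 4

**Proof of Theorem 4.1.** We first construct a problem with one covariate whose expert reveals the radius. We then make that radius depend on the graph.

*Step 1: one covariate.* Let $\varphi_\varrho(\beta)$, $\beta\in\mathbb R$, be the worst-case loss over the single ball of radius $\varrho$ around a center $(\mu_0,\Sigma_0)$ in dimension two.

For $\mathbb W$, take $\mu_0=0$ and $\Sigma_0=\begin{bmatrix}1&1\\1&2\end{bmatrix}$. The one-ball formula of Taskesen et al. (2021, proof of Proposition 4.4) gives
$$\sqrt{\varphi_\varrho(\beta)}=\sqrt{1+(1-\beta)^2}+\sqrt{\varrho(1+\beta^2)}.$$
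A point $\beta\in(0,1)$ is optimal if and only if $\varrho=\chi(\beta)$, where
$$\chi(\beta)=\frac{(1-\beta)^2(1+\beta^2)}{\beta^2(1+(1-\beta)^2)}.$$
Put $\beta_0=2/3$ and $\rho=\chi(\beta_0)=13/40$.

For $\mathbb D$, take $\mu_0=(1,-1)$ and $\Sigma_0=I_2$, so that $a=1+\beta^2$ and $m=1+\beta$ in (A.3). This expression is jointly convex in $(\beta,r)$. Setting both derivatives to zero shows that $\beta\in(-1/2,0)$ is optimal if and only if $\varrho=\chi(\beta)$, where
$$\chi(\beta)=\frac{m^2a}{q^2}+\frac aq-\log\Big(1+\frac aq\Big),\qquad q=r-a=-\frac{\beta(1+\beta)^2}{1+2\beta}>0 .$$
Put $\beta_0=-1/4$ and $\rho=\chi(\beta_0)>0$.

In both cases $\chi$ is smooth near $\beta_0$. On the ball of radius $\rho$, the second moment of the covariate is at least $(1-\sqrt\rho)^2$ for $\mathbb W$ and at least $e^{-1-\rho}$ for $\mathbb D$. Thus the functions $\varphi_\varrho$ with $\varrho\le\rho$ are uniformly strongly convex. Their minima are uniformly bounded.

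*Step 2: encoding the graph.* Let $\mathsf A$ be the adjacency matrix of a graph on $N$ vertices, with $N$ large. Let $y_1,\dots,y_N$ be the eigenvalues of $N^{-5}\mathsf A$, and put $B=I+N^{-5}\mathsf A$. Consider the instance with $p=2N+2$ and
$$
\hat\mu_1=\hat\mu_2=(0,\mu_0),\qquad\hat\Sigma_1=\operatorname{diag}(B,I_N,\Sigma_0),\qquad\hat\Sigma_2=\operatorname{diag}(I_N,B,\Sigma_0),\qquad\rho_1=\rho_2=\rho .
$$
On the first $2N$ coordinates, the average of the two divergences is minimized by mean zero and a covariance matrix $\operatorname{diag}(\bar B,\bar B)$. For $\mathbb W$, the triangle inequality gives $\bar B=\frac14(I+B^{1/2})^2$. For $\mathbb D$, identity (A.1) gives $\bar B=2(I+B^{-1})^{-1}$. At this minimizer the two divergences have a common value $J$, namely
$$
J=\begin{cases}\sum_i\frac12(\sqrt{1+y_i}-1)^2=\sum_i\big(\frac18y_i^2-\frac1{16}y_i^3+O(y_i^4)\big)&\text{for }\mathbb W,\\[1mm]
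\sum_i\big(2\log(1+\frac{y_i}2)-\log(1+y_i)\big)=\sum_i\big(\frac14y_i^2-\frac14y_i^3+O(y_i^4)\big)&\text{for }\mathbb D.\end{cases}
$$
Since $\operatorname{Tr}[\mathsf A^4]\le N^4$, there are known constants $c_2,c_3>0$ with
$$
J=c_2N^{-10}\operatorname{Tr}[\mathsf A^2]-c_3N^{-15}\operatorname{Tr}[\mathsf A^3]+O(N^{-16}). \tag{A.8}
$$
In particular $J=o(1)$, and Assumption 2.1 holds with $L=O(N)$.

Split the coordinates into the first $2N$ and the last two. For a block diagonal center, either divergence is at least the sum of the divergences of the two marginals, with equality when $\Sigma$ is block diagonal. This follows from (F1) for $\mathbb W$ and from Fischer's determinant inequality for $\mathbb D$. Averaging the two constraints, and using the minimizer above for the converse, we see that the marginals of $\mathbb U$ on the last two coordinates form exactly the ball of radius $\rho-J$ around $(\mu_0,\Sigma_0)$. Hence $f(0,\beta)=\varphi_{\rho-J}(\beta)$.

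Changing the sign of the first $2N$ coordinates preserves $\mathbb U$. By convexity, $f(\beta',\beta)\ge f(0,\beta)$ for every $\beta'\in\mathbb R^{2N}$.

*Step 3: decoding.* Run the algorithm with $\delta=N^{-32}$, and let $\tilde\beta$ be the last entry of its output. By Step 2, $\tilde\beta$ minimizes $\varphi_{\rho-J}$ up to a factor $1+\delta$. Strong convexity places it within $O(N^{-16})$ of the exact minimizer $\beta_J$.

The mixing argument of Lemma 2.2 gives $(1-J/\rho)\varphi_\rho\le\varphi_{\rho-J}\le\varphi_\rho$. Therefore $|\beta_J-\beta_0|=O(\sqrt J)=o(1)$. Step 1 now yields $\chi(\beta_J)=\rho-J$, and so
$$\rho-\chi(\tilde\beta)=J+O(N^{-16}).$$
The number $\operatorname{Tr}[\mathsf A^2]$ is twice the number of edges. Hence (A.8) determines $\operatorname{Tr}[\mathsf A^3]$ up to an error of $O(1/N)$. Rounding recovers this integer, which is six times the number of triangles. Building the instance and decoding the answer take $O(N^2)$ operations. ∎
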